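# Sharp Confounding-Robust Policy Evaluation when Unobserved Confounders Have Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity analysis for offline reinforcement learning usually assumes that unobserved confounders are redrawn at every step, or else leaves their memory unrestricted. Confounders in applications lie between these extremes. We introduce a memory parameter $\Gamma$: the largest odds ratio between an event about the current confounder and an event about the next one, given the observed history. We determine the exact identified set for the value of any deterministic policy, for every memory $\Gamma$, confounding strength $\Lambda$ and horizon, with no restriction on the dimension of the confounder. The endpoints solve a Bellman equation with one additional coordinate in $[0,1]$. Sharpness follows by representing the Plackett copula on the two-dimensional sphere. We show that neither Markov tests nor lagged states can replace a bound on memory. We also give an orthogonal fitted-Q algorithm with error guarantees, and prove that under weak confounding memory multiplies the worst-case bias by a factor of order $\sqrt{\Gamma/\log\Gamma}$ for large $\Gamma$.

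**Key words:** offline reinforcement learning, sensitivity analysis, partial observability, rearrangement inequalities

## 1. Introduction

Treatment policies and pricing rules are often evaluated from historical records. Whoever made the recorded decisions usually knew something that the records omit, and this biases standard estimators. Sensitivity analysis reports the range of policy values consistent with a stated limit on such confounding. In the marginal sensitivity model (MSM) of Tan (2006), an unobserved confounder $U_t$ may change the odds of each action by a factor of at most $\Lambda$.

In a sequential problem it also matters how long a confounder lasts. Bruns-Smith and Zhou (2023) develop robust fitted-Q-iteration (FQI) for *memoryless* confounders, which are redrawn at each step given the observed state. They support this assumption with faithfulness and a test of the Markov property of the observed data, and they suggest lagged states for confounders with memory. At the other extreme, Tan (2025) gives sharp bounds when memory is unrestricted. Many confounders are poorly described by either model.

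**Example 1 (Clinical impressions).** A physician's unrecorded impression of a patient affects dosing and predicts recovery. It carries over to the next few decisions and then fades.

**Example 2 (Local demand).** A manager changes prices in response to a competitor's promotion that is absent from the database. Such promotions last several weeks, but not a whole season.

Bruns-Smith (2021) anticipated that persistent confounders would require new sensitivity models or algorithms. The problem is a partially observed Markov decision process (POMDP) with a hidden state of unknown dimension. That state is distributed differently under the logged and deployed policies, and the difference accumulates over time. We show that a natural limit on memory nevertheless gives an exactly solvable problem. The worst confounder is one-dimensional and follows an explicit kernel.

Section 2 introduces the model and the rearrangement inequality behind it. Section 3 gives the exact identified set (Theorem 1, our main result) and a regression algorithm. Section 4 shows that robust FQI can fail with all lags included, on faithful models that pass any given test, and discusses choosing $\Gamma$. Section 5 bounds the estimation error and determines the cost of memory. Proofs are in the appendices.

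### 1.1. Related Work

*Memoryless confounders.* Kallus and Zhou (2020), Bruns-Smith (2021), Bruns-Smith and Zhou (2023), Bennett et al. (2024) and Alvarez and Ferrando (2026) bound policy values when each confounder acts for one step. At $\Gamma=1$ our operator and pseudo-outcome are those of Bruns-Smith and Zhou. The one-step worst case is the quantile-threshold solution of Dorn and Guo (2023); see also Frauen et al. (2023).

*Confounders with memory.* Namkoong et al. (2020) bound values when a single decision is confounded. Bonvini et al. (2022) and Tan (2025) allow confounding at every step and do not limit its memory. At $\Gamma=\infty$ our recursion is a distribution-function form of Tan's threshold solution. Kausik et al. (2024) show that fitted-Q methods can fail under memory, and Hu and Wager (2023) use mixing in POMDPs whose actions are unconfounded. Our contribution is the range $1<\Gamma<\infty$, for which we know of no earlier sharp bounds.

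*Distributional dynamic programming and rearrangement.* Our operator acts on quantile functions, in the spirit of Bellemare et al. (2017). The upper bound in Section 3.3 resembles the CVaR decomposition of Chow et al. (2015), which is likewise not exact for optimization (Hau et al. 2023). We use the copula of Plackett (1965), the spherical Cauchy density (Kato and McCullagh 2020), and inequalities of Baernstein and Taylor (1976) and Borell (1985). Our worst-case model stays observationally Markov through the mechanism of Rogers and Pitman (1981).

## 2. Problem Setup and Characterization

### 2.1. Problem Setup with Unobserved State

The observed state space $\mathcal S$ is standard Borel and the action set $\mathcal A$ is finite. A *model* $M$ consists of a standard Borel space $\mathcal U$, a law for $(S_0,U_0)$, a behavior policy $\pi^b_t(a\mid s,u)$, and kernels $P_t(ds',du'\mid s,u,a)$, for $t=0,\dots,T-1$. Rewards are $R_t=r_t(S_t,A_t,S_{t+1})\in[0,B_R]$, and $B=TB_R$.

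The observed history is $H_t=(S_0,A_0,\dots,A_{t-1},S_t)$, and $P_{\rm obs}$ denotes probability under $\pi^b$. The value $V(M,\pi)$ is the expected total reward when a target policy $\pi_t(a\mid s)$ replaces $\pi^b$.

**Assumption 1 (Observed Markov marginals).** For all $t$ and $a$,
$$P_{\rm obs}(A_t=a\mid H_t)=e_t(a\mid S_t)\in(0,1),\qquad P_{\rm obs}(S_{t+1}\in\cdot\mid H_t,A_t)=P^{\rm obs}_t(\cdot\mid S_t,A_t).$$

We do not assume faithfulness, so the Markov property may fail under $\pi$. Taking $H_t$ as the state covers every observed law with positive propensities, as well as history-dependent policies. When Assumption 1 already holds, this does not change the identified set, because a copy of $H_t$ can be stored in $U_t$ without affecting the assumptions below.

**Assumption 2 (Marginal sensitivity model).** For all $t,s,u,a$, the odds of $\pi^b_t(a\mid s,u)$ and of $e_t(a\mid s)$ differ by a factor of at most $\Lambda$.

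Writing $e=e_t(a\mid s)$, this is equivalent to
$$\alpha\le \frac{e}{\pi^b_t(a\mid s,u)}\le\beta,\qquad \alpha=e+\frac{1-e}{\Lambda},\quad \beta=e+\Lambda(1-e).\tag{1}$$

### 2.2. A Sensitivity Model for Memory

**Assumption 3 (Bounded memory).** For $t\le T-2$, almost surely the conditional law $\mathbb P$ of $(U_t,U_{t+1})$ given $H_{t+1}$ under $P_{\rm obs}$ satisfies
$$\mathbb P(E\times E')\,\mathbb P(E^c\times E'^c)\le\Gamma\,\mathbb P(E\times E'^c)\,\mathbb P(E^c\times E')\quad\text{for all measurable }E,E'.$$

Memoryless confounders have $\Gamma=1$, and $\Gamma=\infty$ means no restriction. For a binary confounder, $\Gamma$ bounds the conditional lag-one odds ratio. Let $\mathcal M(\Lambda,\Gamma)$ be the set of all models, on all spaces $\mathcal U$, that generate the observed law and satisfy Assumptions 2 and 3.

The Plackett copula $C(p,q)$ is the root $c\in[(p+q-1)_+,\min(p,q)]$ of
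$$c(1-p-q+c)=\Gamma(p-c)(q-c),$$
with $C=\min(p,q)$ when $\Gamma=\infty$. The left side minus the right side increases in $c$ on this interval. Assumption 3 is therefore equivalent to
$$\mathbb P(E\times E')\le C\big(\mathbb P(U_t\in E),\,\mathbb P(U_{t+1}\in E')\big)\quad\text{for all }E,E'.\tag{2}$$

### 2.3. Extremal Kernels

The Plackett copula has odds ratio $\Gamma$ for every pair of *threshold* events. To use it as a worst case, we must know that no other pair of events has a larger odds ratio.

**Definition 1 (Extremal kernel).** Let $K$ be a Markov kernel on $[0,1]$. Let $X$ be uniform, let $X'\sim K(X,\cdot)$, and let $C$ be the distribution function of $(X,X')$. We call $K$ *extremal* if $C$ is symmetric, $K$ maps nondecreasing functions to nondecreasing functions, and the pair $(X,X')$ itself satisfies (2).

**Proposition 1.** *The following kernels are extremal.*

1. *The kernel $K_\Gamma$ of the Plackett copula, for $1\le\Gamma\le\infty$.*
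2. *The refresh kernel $Kv=\lambda v+(1-\lambda)\int_0^1v$, for $0\le\lambda\le1$.*
3. *The kernel of a Gaussian copula with nonnegative correlation.*

*For finite $\Gamma$, $K_\Gamma$ has a smooth density $k(x,y)\in[1/\Gamma,\Gamma]$. Its norm on mean-zero functions in $L^2[0,1]$ is*
$$\rho=\frac{\Gamma+1}{\Gamma-1}-\frac{2\Gamma\log\Gamma}{(\Gamma-1)^2}\qquad(\rho=0\text{ if }\Gamma=1),$$
*and $2x-1$ is an eigenfunction with eigenvalue $\rho$.*

The number $\rho$ is the Spearman correlation of the Plackett copula (Mardia 1967). To prove part 1, we identify this copula as the joint law of the heights of two random points on a sphere.

## 3. Method

### 3.1. From the Sensitivity Model to a Robust Bellman Equation

Fix $(t,s,a)$ and write $K=K_\Gamma$. Define
$$g(p)=\min\{\beta p,\ 1-\alpha(1-p)\}.$$
This is a concave increasing bijection of $[0,1]$. Its slope is $\beta$ below $p_0=1/(1+\Lambda)$ and $\alpha$ from $p_0$ onward.

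**Definition 2 (Memory-robust Bellman operator).** For bounded measurable $f:\mathcal S\times[0,1]\to\mathbb R$, let $Z$ be the quantile function of
$$Y=r_t(s,a,S')+f(S',X),$$
where $S'\sim P_t^{\rm obs}(\cdot\mid s,a)$ and $X$ is an independent uniform variable. Set
$$(\mathcal T_tf)(s,a,x)=\int_0^1Z\big(g^{-1}(y)\big)\,K(x,dy).$$

The extra coordinate ranks the hidden state from least to most favorable. The map $g^{-1}$ accounts for selection into the action, and $K$ accounts for forgetting. For a target policy $\pi$, start from $f_T=0$ and define
$$q_t=\mathcal T_tf_{t+1},\qquad f_t(s,x)=\sum_a\pi_t(a\mid s)\,q_t(s,a,x),\qquad \underline V(\pi)=\mathbb E\int_0^1f_0(S_0,x)\,dx.\tag{3}$$
Define $\overline V(\pi)$ by running (3) with rewards $-r_t$ and changing the sign of the result.

**Theorem 1 (Exact identified set).** *Let Assumption 1 hold, with $1\le\Lambda<\infty$ and $1\le\Gamma\le\infty$.*

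1. *For every policy $\pi$ and every $M\in\mathcal M(\Lambda,\Gamma)$, we have $\underline V(\pi)\le V(M,\pi)\le\overline V(\pi)$.*
2. *For every deterministic policy $\pi$,*
$$\{V(M,\pi):M\in\mathcal M(\Lambda,\Gamma)\}=[\underline V(\pi),\overline V(\pi)].$$
*Each point is attained by a model with $\mathcal U=[0,1]$.*

*The same holds for any extremal kernel $K$, with Assumption 3 replaced by (2) for its copula.*

*Proof sketch.* We track the conditional law, given the observed history, of the value function that knows $U_t$. The constraints on memory and on selection each have a single worst output in the increasing concave order, and each preserves that order. One backward recursion is therefore worst for all earlier time steps at once. Proposition 1 shows that the resulting process is admissible.

### 3.2. Special Cases

At $\Gamma=1$, $K$ averages over $[0,1]$ and the extra coordinate disappears. Then
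$$\mathcal T_tf=\alpha\,\mathbb EY+\frac{1-\alpha}{p_0}\int_0^{p_0}Z(p)\,dp,$$
which is the operator of Bruns-Smith and Zhou (2023). At $\Gamma=\infty$, $K$ is the identity.

For the refresh kernel, (2) holds whenever
$$P_{\rm obs}(U_{t+1}\in\cdot\mid U_t,H_{t+1})\ge(1-\lambda)\,P_{\rm obs}(U_{t+1}\in\cdot\mid H_{t+1}).$$
The target $Y$ becomes $R_t+(1-\lambda)\mathbb E[G_{t+1}\mid S_{t+1}]+\lambda G_{t+1}$, where $G_{t+1}$ is the next target after distortion by $g$. This is the $\lambda$-return of temporal-difference learning (Sutton and Barto 2018). Under this model, a robust TD($\lambda$) recursion is exactly sharp, and $\lambda$ is the persistence of the confounder.

### 3.3. Policy Optimization

The *greedy* policy $\pi^g$ runs (3) and selects an action maximizing $\int_0^1q_t(s,a,x)\,dx$. Theorem 1 gives its exact worst-case value. To bound its suboptimality, set $f_T^+=0$ and define $f_t^+$ by
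$$\int_0^pf^+_t(s,x)\,dx=\max_a\int_0^p(\mathcal T_tf^+_{t+1})(s,a,x)\,dx,\qquad 0\le p\le1.$$

**Proposition 2.** *Let $V^*$ be the supremum of $\underline V$ over deterministic history-dependent policies. Then*
$$\underline V(\pi^g)\le V^*\le\mathbb E\int_0^1f_0^+(S_0,x)\,dx.$$
*Equality holds throughout if each greedy action maximizes $\int_0^pq_t(s,a,x)\,dx$ for every $p$. This is so, for example, if it beats all other actions by $(1-1/\Gamma)B$ at $p=1$.*

### 3.4. Estimation with an Orthogonal Pseudo-Outcome

From now on $\Gamma<\infty$. Put $\Omega_x(p)=K(x,[0,g(p)])$ and $\omega_x(p)=k(x,g(p))g'(p)$. If $Y\in[0,B]$ has distribution function $F$, then
$$(\mathcal T_tf)(s,a,x)=\int_0^1\omega_x(p)Z(p)\,dp=\int_0^B\{1-\Omega_x(F(y))\}\,dy.\tag{4}$$
For an observed transition, let $\psi(y)=\int_0^1\mathbb I[R_t+f(S_{t+1},x')\le y]\,dx'$. Its conditional mean given $(S_t,A_t)$ is $F(y)$. Given an estimated distribution function $\hat F$ on $[0,B]$, define
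$$\tilde Y(x)=\int_0^B\Big\{1-\Omega_x(\hat F(y))-\omega_x(\hat F(y))\big(\psi(y)-\hat F(y)\big)\Big\}\,dy,\tag{5}$$
with $g$ computed from an estimate $\hat e$ of $e$.

**Algorithm 1 (Memory-robust FQI).** Estimate the propensities and set $\hat f_T=0$. For $t=T-1,\dots,0$:

1. Compute $\psi$ from $\hat f_{t+1}$, and fit $\hat F$ on a separate fold.
2. For each $x$, regress $\tilde Y(x)$ on $(S_t,A_t)$. Clip to $[0,(T-t)B_R]$ to obtain $\hat q_t$.
3. Choose $\hat\pi_t(s)\in\arg\max_a\int\hat q_t(s,a,x)\,dx$, and set $\hat f_t(s,\cdot)=\hat q_t(s,\hat\pi_t(s),\cdot)$.

**Proposition 3 (Orthogonality).** *Hold $f,\hat F,\hat e$ fixed, and let $z,\hat z$ be the $p_0$-quantiles of $F,\hat F$. For every $x$,*
$$\big|\mathbb E[\tilde Y(x)\mid s,a]-(\mathcal T_tf)(s,a,x)\big|\le\tfrac12\Lambda^2\|\partial_yk\|_\infty\int_0^B(\hat F-F)^2+\Lambda\Gamma\|\hat F-F\|_\infty|\hat z-z|+B\Gamma|\hat e-e|.$$

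Errors in the conditional distribution thus enter only through squares and products. As in the memoryless method, we do not orthogonalize with respect to the propensity.

## 4. Connecting the Model to Data

### 4.1. Markov Tests and Lags Do Not Control Memory

The worst-case models of Theorem 1 reproduce the observed law exactly, so the data place no upper bound on $\Gamma$. Assuming faithfulness does not repair this at any finite sample size. This is an instance of the nonuniformity studied by Robins et al. (2003).

**Proposition 4.** *There is a two-period model with binary variables that satisfies Assumptions 1–3 with $\Lambda=8/5$ and $\Gamma=28/3$, and has the following properties.*

1. *Some policy has value $0.38$, while its memoryless lower bound is $13/32>0.40$, with or without lagged states.*
2. *Arbitrarily close to it are faithful models, satisfying the same MSM, in which both bounds exceed the value by more than $0.02$.*
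3. *For any $n$, any $\epsilon>0$ and any level-$\delta$ test of memorylessness based on $n$ trajectories, one of these faithful models is rejected with probability at most $\delta+\epsilon$.*

A lag improves prediction under the behavior policy. It does not correct the shift in the law of $U_t$ caused by intervening on earlier actions.

### 4.2. Calibrating $\Gamma$

Assumption 3 can be checked on a proposed mechanism without specifying the behavior policy. Suppose that $P_t$ has a density with respect to a product measure. Write it as $p(u'\mid u)$ for fixed $(t,s,a,s')$, and suppose that
$$p(u'\mid u)\,p(\tilde u'\mid\tilde u)\le\Gamma\,p(\tilde u'\mid u)\,p(u'\mid\tilde u)\quad\text{for all }u,\tilde u,u',\tilde u'.$$
Given $H_{t+1}$, the law of $(U_t,U_{t+1})$ has the form $\nu(du)\,p(u'\mid u)\,du'$. Integrating the inequality over $u\in E$, $u'\in E'$, $\tilde u\notin E$ and $\tilde u'\notin E'$ gives Assumption 3.

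For example, a binary confounder whose log-odds equal $\theta U_t+\phi(S_t,A_t,S_{t+1})$, with $U_t\in\{0,1\}$, has $\Gamma=\exp|\theta|$. An analyst can benchmark $\Gamma$ alongside $\Lambda$ by leaving out a recorded covariate and estimating its serial odds ratio given the remaining history.

## 5. Analysis and Guarantees

### 5.1. Estimation Error

Let $\mu_t$ be the observed law of $(S_t,A_t)$. Let $\mathcal P$ contain the sequences of transition kernels whose densities relative to $P_t^{\rm obs}$ lie in $[(\Lambda\Gamma)^{-1},\Lambda\Gamma]$. Define the one-step error
$$\varepsilon_t(s,a)=\operatorname{ess\,sup}_x|\hat q_t-\mathcal T_t\hat f_{t+1}|(s,a,x).$$
It is at most the regression error plus the bias in Proposition 3.

**Theorem 2 (Error propagation).** *The output of Algorithm 1 satisfies*
$$\Big|\mathbb E\int_0^1\hat f_0(S_0,x)\,dx-\underline V(\hat\pi)\Big|\le\sup_{\bar P\in\mathcal P}\mathbb E_{\bar P,\hat\pi}\sum_t\varepsilon_t(S_t,A_t).$$
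*If the state-action laws on the right have densities at most $\kappa$ relative to $\mu_t$, the bound is at most $\sqrt\kappa\sum_t\|\varepsilon_t\|_{L^2(\mu_t)}$.*

**Proposition 5 (Sample complexity).** *Let $\mathcal S$ be finite and $\mu_{\min}=\min_{t,s,a}\mu_t(s,a)>0$. Compute (3) with empirical frequencies from $n$ independent trajectories. With probability at least $1-\delta$, simultaneously for all history-dependent policies, the error in $\underline V$ is at most*
$$c\,T^2B_R\Lambda\Gamma\sqrt{\frac{|\mathcal S|+\log(T|\mathcal S||\mathcal A|/\delta)}{n\mu_{\min}}},$$
*where $c$ is an absolute constant.*

### 5.2. The Cost of Memory with Infinite Data

Fix a deterministic policy $\pi$. Let $V_t(s)$ and $V^{\rm nom}$ be its value functions and value when $P^{\rm obs}$ is treated as unconfounded.

**Theorem 3.** *Suppose that $\operatorname{Var}_{\rm obs}(R_t+V_{t+1}(S_{t+1})\mid s,\pi_t(s))\le\sigma^2$ for all $t,s$.*

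1. *If $\Lambda\rho^2<1$, then both $V^{\rm nom}-\underline V(\pi)$ and $\overline V(\pi)-V^{\rm nom}$ are at most*
$$\frac{T\sigma(\Lambda-1)}{\sqrt{\Lambda(1-\Lambda\rho^2)}}.$$
2. *If $\Lambda-1\le1-\rho$, this bound is at most $T\sigma(\Lambda-1)/\sqrt{1-\rho}$. If also $T\ge2/(1-\rho)$, some problem with two states and two actions has*
$$V^{\rm nom}-\underline V(\pi)\ge\frac{T\sigma(\Lambda-1)}{200\sqrt{1-\rho}}.$$

Since $1-\rho\sim2\log\Gamma/\Gamma$ as $\Gamma\to\infty$, memory multiplies the worst-case bias in this regime by order $\sqrt{\Gamma/\log\Gamma}$. Moderate memory costs little. At $\Lambda=1.5$, the bound in part 1 exceeds its memoryless value by a factor of $1.11$ for $\Gamma=3$ and $1.67$ for $\Gamma=10$.

## 6. Conclusion

Bounding the strength and the memory of a confounder by two odds ratios gives an identified set that dynamic programming computes exactly. Two questions remain open here. For randomized target policies our bounds are valid, but we have not shown that they are sharp. For optimization we give an exact guarantee for the greedy policy and a computable optimality gap, but no efficient algorithm for the maximin policy in general.

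## Appendix A: Proof of Proposition 1

The refresh and Gaussian kernels are symmetric and preserve monotonicity. For the refresh kernel,
$$P(X\in E,X'\in E')=\lambda|E\cap E'|+(1-\lambda)|E||E'|,$$
which is largest for initial intervals. This also covers $\Gamma=1$ and $\Gamma=\infty$.

For the Gaussian kernel, (2) is the theorem of Borell (1985). For nonnegatively correlated standard normal variables and sets of given probabilities, the joint probability is largest for two lower half-lines.

Now let $1<\Gamma<\infty$ and $\eta=\Gamma-1$. Solving the quadratic gives
$$C(x,y)=\frac{1+\eta(x+y)-\sqrt\Delta}{2\eta},\qquad\Delta=(1+\eta(x+y))^2-4\Gamma\eta xy.$$
Differentiating,
$$k=\partial_x\partial_yC=\frac{\Gamma\,(1+\eta(x+y-2xy))}{\Delta^{3/2}},\qquad\partial_x^2C=-\frac{2\Gamma\eta\,y(1-y)}{\Delta^{3/2}}\le0.$$
Hence $K(x,[0,y])=\partial_xC$ is nonincreasing in $x$, and $K$ preserves monotonicity.

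*Spherical representation.* Give the unit sphere in $\mathbb R^3$ its uniform probability measure. The rescaled height $\ell(\xi)=(1-\xi_3)/2$ is uniform on $[0,1]$. Put
$$b=\frac{\Gamma-1}{\Gamma+1},\qquad J(c)=\frac{1-b^2}{(1-bc)^2}.$$
The function $J$ increases from $1/\Gamma$ to $\Gamma$ on $[-1,1]$. If $\ell(\xi)=x$, $\ell(\zeta)=y$, and the longitudes differ by $\theta$, then
$$\xi\cdot\zeta=(1-2x)(1-2y)+4\sqrt{xy(1-x)(1-y)}\,\cos\theta.$$
Since $2b/(1-b)=\eta$, we obtain $J(\xi\cdot\zeta)=\Gamma/(D_1-D_2\cos\theta)^2$, where
$$D_1=1+\eta(x+y-2xy),\qquad D_2=2\eta\sqrt{xy(1-x)(1-y)}.$$
Expanding gives $D_1^2-D_2^2=\Delta$. Also $D_1-D_2\ge1$, because $D_1-D_2\cos\theta=(1-b\,\xi\cdot\zeta)/(1-b)$. Thus $\Delta\ge1$ and
$$\frac1{2\pi}\int_0^{2\pi}J(\xi\cdot\zeta)\,d\theta=\frac{\Gamma D_1}{(D_1^2-D_2^2)^{3/2}}=k(x,y).$$
So $k$ is smooth, lies in $[1/\Gamma,\Gamma]$, and satisfies
$$\int_E\int_{E'}k(x,y)\,dy\,dx=\int_{\ell^{-1}E}\int_{\ell^{-1}E'}J(\xi\cdot\zeta)\,d\zeta\,d\xi.$$

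Baernstein and Taylor (1976) prove that for bounded nondecreasing $J$, this integral over two sets of given areas is maximized by concentric caps. Taking the caps $\ell^{-1}[0,|E|]$ and $\ell^{-1}[0,|E'|]$ bounds the integral by $C(|E|,|E'|)$. This is (2).

*Operator norm.* Rotational symmetry gives $\int\zeta\,J(\xi\cdot\zeta)\,d\zeta=\rho\,\xi$ with $\rho=\frac12\int_{-1}^1cJ(c)\,dc$. This integral has the stated value, so $2x-1$ is an eigenfunction with eigenvalue $\rho$.

If $h$ is $L$-Lipschitz, then $Lx\pm h$ are nondecreasing. Hence so are $\rho Lx\pm Kh$, and $Kh$ is $\rho L$-Lipschitz. For mean-zero $h$ this gives $\|K^nh\|_2\le\rho^nL$.

Since $K$ is self-adjoint, repeated use of Cauchy–Schwarz gives
$$\|Kh\|_2/\|h\|_2\le(\|K^nh\|_2/\|h\|_2)^{1/n}\qquad\text{for }n=2^j.$$
Letting $j\to\infty$ yields $\|Kh\|_2\le\rho\|h\|_2$. Lipschitz functions are dense in $L^2$, which finishes the proof. ∎

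## Appendix B: Proof of Theorem 1

Let $K$ be any extremal kernel. Its copula is concave in the first argument by monotonicity, and in the second by symmetry. Symmetry also shows that $K$ preserves the uniform law.

If a pair $(U,U')$ satisfies (2) and $\varphi$ takes values in $[0,1]$, Jensen's inequality gives
$$\mathbb E[\varphi(U)\mathbb I_{E'}(U')]\le\int_0^1C\big(P(\varphi(U)>c),P(U'\in E')\big)\,dc\le C\big(\mathbb E\varphi(U),P(U'\in E')\big).\tag{6}$$
Taking $\varphi$ constant for the pair $(X,X')$ gives $pq\le C(p,q)$. So independent pairs satisfy (2).

### B.1. Two Comparison Lemmas

For a bounded random variable $Y$ with quantile function $Q_Y$, put $L_Y(p)=\int_0^pQ_Y$. Write $Y\preceq Y'$ if $L_Y\le L_{Y'}$. This is equivalent to $\mathbb Eu(Y)\le\mathbb Eu(Y')$ for all nondecreasing concave $u$ (Shaked and Shanthikumar 2007, Section 4.A).

A *profile* is a bounded nondecreasing function $v$ on $[0,1]$, identified with $v(X)$ for uniform $X$. We use three standard facts.

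- **(O1)** The order is preserved by common shifts and by mixtures, and $Y\preceq\mathbb E[Y\mid\mathcal G]$ for any $\sigma$-field $\mathcal G$.
- **(O2)** $L_Y(p)=\min\{\mathbb E[\varphi Y]:0\le\varphi\le1,\ \mathbb E\varphi=p\}$, and a function of $Y$ attains the minimum. In particular, $L_Y(p)$ is concave in $Y$.
- **(O3)** If $Y\preceq Y'$, then $\int\omega Q_Y\le\int\omega Q_{Y'}$ for every bounded, nonnegative, nonincreasing $\omega$.

For a profile $v$,
$$\int_0^pKv=\int_0^1v(y)\,\partial_yC(p,y)\,dy,\qquad\int_0^pv\circ g^{-1}=\int_0^{g^{-1}(p)}v\,g'.$$
By (O3), both $v\mapsto Kv$ and $v\mapsto v\circ g^{-1}$ preserve $\preceq$. By (O1), so does $\mathcal T_t$.

**Lemma 1 (Memory).** *If $(U,U')$ satisfies (2), $w$ is bounded, and $v\preceq w(U')$, then $Kv\preceq\mathbb E[w(U')\mid U]$.*

*Proof.* Let $w(U')$ have distribution function $F$, quantile function $Q$ and upper bound $c$. Then $w(U')=c-\int_{-\infty}^c\mathbb I[w(U')\le z]\,dz$. For $\varphi(U)\in[0,1]$ with mean $p$, (6) gives
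$$\mathbb E[\varphi(U)w(U')]\ge cp-\int_{-\infty}^cC(p,F(z))\,dz=\int_0^pKQ.$$
The equality holds because $\{Q\le z\}=[0,F(z)]$ up to a null set. By (O2), $KQ\preceq\mathbb E[w(U')\mid U]$. Finally, $Kv\preceq KQ$. ∎

**Lemma 2 (Selection).** *Let $\nu,\nu'$ be probability measures with $d\nu/d\nu'\in[\alpha,\beta]$. If a profile $Z$ satisfies $Z\preceq w$ under $\nu'$, then $Z\circ g^{-1}\preceq w$ under $\nu$.*

*Proof.* The distribution functions of $w$ satisfy $F_\nu\le\beta F_{\nu'}$ and $1-F_\nu\ge\alpha(1-F_{\nu'})$. Thus $F_\nu\le g(F_{\nu'})$, and so $Q_\nu\ge Q_{\nu'}\circ g^{-1}\succeq Z\circ g^{-1}$. ∎

### B.2. Validity

Fix an admissible model. Let $w_t(s,u,a)$ be the expected reward from time $t$ onward when action $a$ is taken at $(s,u)$ and $\pi$ is followed afterward. Put $w_t(s,u)=\sum_a\pi_t(a\mid s)w_t(s,u,a)$.

In recursion (3), let $v_t(s,a,\cdot)=Z\circ g^{-1}$ and $v_t(s,\cdot)=\sum_a\pi_t(a\mid s)v_t(s,a,\cdot)$. Then $f_t=Kv_t$. Set $v_T=w_T=0$. We prove by backward induction that, almost surely under $P_{\rm obs}$,
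$$v_t(S_t,\cdot)\preceq w_t(S_t,U_t)\quad\text{conditionally on }H_t.\tag{7}$$

Let $m=\mathbb E_{\rm obs}[w_{t+1}(S_{t+1},U_{t+1})\mid H_{t+1},U_t]$. The induction hypothesis and Lemma 1 give $f_{t+1}(S_{t+1},\cdot)\preceq m$ conditionally on $H_{t+1}$. For $t=T-1$ both sides are zero.

Add $R_t$, which is a function of $H_{t+1}$, and mix over $S_{t+1}$ given $H_t$ and $A_t=a$. Assumption 1 and (O1) give, conditionally on $(H_t,A_t=a)$,
$$Z\preceq R_t+m\preceq\mathbb E_{\rm obs}[R_t+m\mid H_t,A_t=a,U_t]=w_t(S_t,U_t,a).$$
The last equality is the Markov property of the full state.

By Bayes' rule, the law of $U_t$ given $H_t$ has density $e_t(a\mid S_t)/\pi_t^b(a\mid S_t,\cdot)$ relative to its law given $(H_t,A_t=a)$. By (1) and Lemma 2, $v_t(S_t,a,\cdot)\preceq w_t(S_t,U_t,a)$ conditionally on $H_t$. Averaging over $a$ and using the concavity in (O2) proves (7).

Take $t=0$ and $p=1$ in (7). Since $\int f_0=\int v_0$, we get $\underline V(\pi)\le V(M,\pi)$. The argument used only boundedness of the rewards, so applying it to $-r_t$ gives the upper bound.

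### B.3. Attainment

Let $\pi$ be deterministic. Take $\mathcal U=[0,1]$, give $S_0$ its observed law, and let $U_0$ be uniform and independent of $S_0$. Fix $(t,s)$. Let $a=\pi_t(s)$, with its associated $e,\alpha,\beta,g$ and $Z$.

*Behavior policy.* Set
$$\pi^b_t(a\mid s,u)=\begin{cases}e/\beta,&u\le g(p_0),\\ e/\alpha,&u>g(p_0).\end{cases}$$
This equals $e\,(g^{-1})'(u)$ almost everywhere, and its odds ratio against $e$ is $\Lambda^{\mp1}$.

For $a'\ne a$, set $\pi^b_t(a'\mid s,u)=cz$, where $c=e_t(a'\mid s)/(1-e)$ and $z=1-\pi^b_t(a\mid s,u)$. The derivative of $\operatorname{logit}(cz)$ with respect to $\operatorname{logit}z$ is $(1-z)/(1-cz)\in(0,1]$. So Assumption 2 holds for every action.

If $U_t$ is uniform, the action probabilities average to $e_t(\cdot\mid s)$. Moreover, $g^{-1}(U_t)$ is uniform given $A_t=a$.

*Transitions.* Take $(S',X,Y)$ as in Definition 2 with $f=f_{t+1}$, and let $F$ be the distribution function of $Y$. With an independent uniform variable $X''$, put
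$$N=F(Y-)+X''\{F(Y)-F(Y-)\}.$$
Then $N$ is uniform and $Y=Z(N)$ almost surely (Rüschendorf 2009). Let $\Pi_{t,s}(\cdot\mid n)$ be the conditional law of $(S',X)$ given $N=n$. On standard Borel spaces it can be chosen jointly measurable in $(s,n)$ (Kallenberg 2017, Chapter 1).

Under action $a$ at $(s,u)$, draw
$$(S_{t+1},X)\sim\Pi_{t,s}(\cdot\mid g^{-1}(u)),\qquad\text{then}\qquad U_{t+1}\sim K(X,\cdot).$$
Under any other action $a'$, draw $S_{t+1}\sim P^{\rm obs}_t(\cdot\mid s,a')$ and an independent uniform $U_{t+1}$.

*Observed law.* Suppose that $U_t$ is uniform given $H_t$. Then $A_t$ has the required conditional law. Given $(H_t,A_t=a)$, the triple $(g^{-1}(U_t),S_{t+1},X)$ has the law of $(N,S',X)$. Hence $S_{t+1}\sim P_t^{\rm obs}(\cdot\mid s,a)$, and both $X$ and $U_{t+1}$ are uniform given $H_{t+1}$.

After other actions, the same conclusions for $S_{t+1}$ and $U_{t+1}$ hold by construction. By induction, the model reproduces the observed law exactly.

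*Memory.* Condition on $H_{t+1}$, with $A_t=a$. Then $U_t\to X\to U_{t+1}$ is a Markov chain. Put $\varphi(x)=P_{\rm obs}(U_t\in E\mid X=x,H_{t+1})$, so that
$$P_{\rm obs}(U_t\in E,\,U_{t+1}\in E'\mid H_{t+1})=\int_0^1\varphi(x)K(x,E')\,dx.$$
Since $K$ is extremal, (6) applies to $(X,U_{t+1})$ and gives (2). After other actions, $U_t$ and $U_{t+1}$ are conditionally independent, so (2) holds again.

*Value.* We claim that $w_t(S_t,U_t)=v_t(S_t,U_t)$ almost surely under $P_{\rm obs}$. Assume this at $t+1$. On $\{A_t=\pi_t(S_t)\}$, using $f_{t+1}=Kv_{t+1}$ and $Y=Z(N)$,
$$w_t(S_t,U_t)=\mathbb E_{\rm obs}[R_t+f_{t+1}(S_{t+1},X)\mid H_t,A_t,U_t]=Z(g^{-1}(U_t))=v_t(S_t,U_t).$$
This event has positive probability given $(S_t,U_t)$, so the claim holds at $t$. At $t=0$ it gives $V(M,\pi)=\underline V(\pi)$. The same construction for $-r_t$ attains $\overline V(\pi)$.

*Intermediate values.* For each $\Lambda'\in[1,\Lambda]$, the models constructed with $\Lambda'$ are admissible. At $\Lambda'=1$, both endpoints equal the nominal value. It remains to show that the endpoints are continuous in $\Lambda'$.

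Compare the recursions for $\Lambda'$ and $\Lambda''$, marking the second by tildes. The $L^1$ distance between quantile functions equals that between distribution functions, and $K$ contracts $L^1$. Therefore
$$\|f_t(s,\cdot)-\tilde f_t(s,\cdot)\|_1\le\int|g(F)-\tilde g(\tilde F)|\le\Lambda\sup_{s'}\|f_{t+1}(s',\cdot)-\tilde f_{t+1}(s',\cdot)\|_1+B|\Lambda'-\Lambda''|.$$
Backward induction gives continuity, so the whole interval is attained. ∎

## Appendix C: Proofs of Propositions 2–4

*Proof of Proposition 2.* A finite maximum of convex Lipschitz functions vanishing at zero is the integral of a profile, so $f_t^+$ is well defined.

For a history-dependent policy, run (3) with state $h$, whose last coordinate is $s$. Since $\mathcal T_t$ preserves $\preceq$, backward induction gives $f_t(h,\cdot)\preceq f_t^+(s,\cdot)$. This proves the upper bound, and the lower bound is immediate. If each greedy action maximizes for every $p$, induction gives $f_t^+=f_t$ almost everywhere for the greedy recursion.

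Finally, $k\ge1/\Gamma$ implies $q_t(s,a,x)\ge\int q_t(s,a,\cdot)-(1-1/\Gamma)B$. Under the stated gap, the greedy profile is therefore everywhere at least the mean of each competing profile. It dominates them by (O1). ∎

*Proof of Proposition 3.* We have
$$g(p)=p+(1-e)\min\{(\Lambda-1)p,\ (1-\Lambda^{-1})(1-p)\}.$$
Replacing $e$ by $\hat e$ thus changes $g$ by at most $|\hat e-e|$, and changes (4) by at most $B\Gamma|\hat e-e|$. The remaining bias, with $\hat e$ used throughout, is
$$\int_0^B\int_{\hat F(y)}^{F(y)}\{\omega_x(p)-\omega_x(\hat F(y))\}\,dp\,dy.$$
Since $g'\le\Lambda$ and $k\le\Gamma$,
$$|\omega_x(p)-\omega_x(p')|\le\Lambda^2\|\partial_yk\|_\infty|p-p'|+\Lambda\Gamma\,\mathbb I[\text{exactly one of }p,p'\text{ is below }p_0].$$
The indicator contributes only when $y$ lies between $z$ and $\hat z$. Integrating gives the bound. ∎

*Proof of Proposition 4.* Let $S_0$ be constant and let all other variables take values $\pm1$. Let $U_0$ be uniform, let $S_1$ be an independent fair coin, and set $\pi^b(a\mid s,u)=(1+au/5)/2$. Given all earlier variables, let $U_1$ and $S_2$ have respective means
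$$\tfrac12(U_0-A_0/5),\qquad\tfrac45(U_1-A_1/5).$$
The only reward is $(1+S_2)/2$.

If $U_t$ is uniform given $H_t$, its mean given $(H_t,A_t)$ is $A_t/5$. Hence $A_0,S_1,A_1,S_2$ are independent fair coins. The selection odds ratio is $3/2<\Lambda$, and the serial odds ratio is $(7/3)/(1/4)=28/3$.

Under the policy that always plays $+1$, we have $\mathbb EU_1=-1/10$ and $\mathbb ES_2=-0.24$. Its value is $0.38$. With or without lags, the memoryless lower bound is $\alpha/2=13/32$.

Now consider the graph containing every edge permitted by the full-state Markov model, with the orientation $S_1\to U_1$. For a discrete Bayesian network, the unfaithful parameters form a Lebesgue-null set (Meek 1995). All conditional probabilities above lie in $(0,1)$, so faithful models exist arbitrarily nearby.

The value, both bounds and the selection odds ratios are continuous at our model, which proves part 2. The law of $n$ trajectories is also continuous, and independent coins can be generated by a memoryless model. This proves part 3. ∎

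## Appendix D: Proofs for Section 5

*Proof of Theorem 2.* Let $f_t$ solve (3) for $\hat\pi$, and put $D_t(s)=\operatorname{ess\,sup}_x|\hat f_t-f_t|(s,x)$. Fix $s$ and $a=\hat\pi_t(s)$. The targets built from $\hat f_{t+1}$ and $f_{t+1}$ satisfy $|\hat Y-Y|\le D:=D_{t+1}(S')$ almost surely.

The weight $\omega_x$ in (4) is a probability density with values in $[m,1/m]$, where $m=(\Lambda\Gamma)^{-1}$. For any $c$, we have $\hat Y\le c+Y^*$, where $Y^*=Y+(D-c)_+\ge Y$. Splitting $\omega_x=m+(\omega_x-m)$ gives
$$\int\omega_x(Q_{\hat Y}-Q_Y)\le m\,\mathbb ED+(1-m)c+(m^{-1}-m)\,\mathbb E(D-c)_+.$$

Take $c$ to be the $1/(1+m)$-quantile of $D$. Let $W=1/m$ on $\{D>c\}$ and $W=m$ on $\{D<c\}$. On $\{D=c\}$, give $W$ the constant value in $[m,1/m]$ that makes $\mathbb EW=1$. The right side then equals $\mathbb E[WD]$. Exchanging $Y$ and $\hat Y$ gives the same bound, so
$$D_t(s)\le\varepsilon_t(s,a)+\mathbb E[W\,D_{t+1}(S')].$$
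The weights $W$ define an element of $\mathcal P$. Iterating proves the first claim, and Cauchy–Schwarz gives the second. ∎

*Proof of Proposition 5.* Let $\hat{\mathcal T}_t$ be the empirical operator. Since $\psi\in[0,1]$, (4) gives, for every $f$ with values in $[0,(T-t-1)B_R]$,
$$|\hat{\mathcal T}_tf-\mathcal T_tf|\le B\Gamma\big(\Lambda\,\mathrm{TV}(\hat P_t,P_t^{\rm obs})+|\hat e-e|\big).$$
The operator $\mathcal T_t$ is monotone and commutes with adding constants, so it is nonexpansive in the supremum norm. For any history-dependent policy, the error is thus at most $T$ times the largest right side, plus $B$ times the total variation error in the initial law.

If $n\mu_{\min}\le8\log(4T|\mathcal S||\mathcal A|/\delta)$, the claimed bound exceeds $B$ for suitable $c$. Otherwise, Chernoff's bound shows that with probability at least $1-\delta/4$ every $(t,s,a)$ is visited at least $n\mu_{\min}/2$ times.

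For $N$ independent draws from a law on $\mathcal S$, we have $P(\|\hat P-P\|_1\ge\epsilon)\le2^{|\mathcal S|}\exp(-N\epsilon^2/2)$ (Weissman et al. 2003). Apply this conditionally on the visit counts, use Hoeffding's inequality for $\hat e$, and take a union bound. ∎

*Proof of Theorem 3, part 1.* Put $\tau^2=\sigma^2/(1-\Lambda\rho^2)$ and $\gamma=\tau(\Lambda-1)/\sqrt\Lambda$. We construct functions $h_t$, starting from $h_T=0$, such that
$$f_t(s,x)\ge V_t(s)-(T-t)\gamma+h_t(s,x),\qquad\int h_t(s,\cdot)=0,\qquad\int h_t(s,\cdot)^2\le\Lambda\rho^2\tau^2.$$
Given $h_{t+1}$, let
$$N=R_t+V_{t+1}(S')-V_t(s)+h_{t+1}(S',X).$$
The last term has mean zero given $S'$. So $\mathbb EN=0$ and $\mathbb EN^2\le\sigma^2+\Lambda\rho^2\tau^2=\tau^2$.

Let $u=Q_N\circ g^{-1}$. Since $\int(g'-1)^2=(\beta-1)(1-\alpha)\le(\Lambda-1)^2/\Lambda$, we have
$$\int u=\int Q_N\,(g'-1)\ge-\gamma,\qquad\int u^2=\int Q_N^2\,g'\le\Lambda\tau^2.$$
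Monotonicity gives $f_t\ge V_t-(T-t-1)\gamma+Ku$. By Proposition 1, $h_t=K(u-\int u)$ has the required properties. Integrating at $t=0$ proves the bound for $\underline V$. Changing the sign of the rewards proves it for $\overline V$.

*Part 2.* Let $d=1-\rho$. If $\Lambda\le1+d$, then $\Lambda\rho^2\le(2-\rho)\rho^2\le\rho$, which gives the first claim.

For the second, let states and actions be independent fair $\pm1$ coins, with $R_t=\sigma(1+S_{t+1})$. By scaling, take $\sigma=1$. The profiles do not depend on $s$. For a variable $Y$ with an independent copy $Y'$, define
$$G(Y)=\tfrac12\mathbb E|Y-Y'|=\int F(1-F)=\int_0^1(2x-1)Q_Y(x)\,dx.$$
Let $y_t=G(Y_t)$, where $Y_t=1+S'+f_{t+1}(X)$ has distribution function $F_t$.

Here $(\Lambda-1)/4\le1-\alpha\le d/2$, and $g(p)-p\ge(1-\alpha)p(1-p)$. Telescoping gives
$$V^{\rm nom}-\underline V(\pi)=\sum_t\int\{g(F_t)-F_t\}\ge\frac{\Lambda-1}4\sum_ty_t.\tag{8}$$
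Also $g(p)(1-g(p))\ge\alpha p(1-p)$. Symmetry of $K$ and the eigenfunction in Proposition 1 give $G(Kv)=\rho G(v)$ for every profile $v$. Hence $G(f_t)\ge\rho\alpha y_t$.

Write $G=G(f_{t+1})$, and let $D$ be the difference of two independent copies of $f_{t+1}(X)$. Averaging over the two reward coins gives
$$2y_t=\tfrac12\mathbb E|D|+\tfrac12\mathbb E\max(|D|,2).$$
Thus $y_t\ge\frac12$ and $y_t\ge G+\frac14P(|D|\le1)$.

Some constant $c$ satisfies $\mathbb E|f_{t+1}(X)-c|\le2G$. By Markov's inequality, an interval of length $8G$ carries at least half the mass of $f_{t+1}(X)$. Split it into at most $8G+1$ pieces of length at most one. Cauchy–Schwarz gives
$$P(|D|\le1)\ge\frac1{4(8G+1)}\ge\frac1{40y_t}.$$
Therefore $y_t^2-G^2\ge y_t(y_t-G)\ge1/160$. With $y_T=0$, this yields
$$y_t^2\ge(\rho\alpha)^2y_{t+1}^2+\tfrac1{160}\ge(1-3d)_+\,y_{t+1}^2+\tfrac1{160}.$$

If $T-t\ge1/d$, summing the geometric series gives $y_t^2\ge0.95/(480d)$, so $y_t\ge1/(23\sqrt d)$. Since $T\ge2/d$, this holds for at least $T/2$ values of $t$. By (8),
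$$V^{\rm nom}-\underline V(\pi)\ge\frac{T(\Lambda-1)}{184\sqrt d},$$
which proves the claim. ∎
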